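# Iterated extremal stochastic integrals: Tracy–Widom fluctuations from few independent noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We iterate the min-plus stochastic integral of García Trillos, Murray and Sanz-Alonso, on an interval and with zero latency. A $k$-fold integral is indexed by a word, which records which i.i.d. copy of the extreme value process is used at each step. With $k$ different copies it has Tracy–Widom fluctuations around $k^2/4$. We ask how many copies are needed for this. We show that suitable words with $k^{4/9+o(1)}$ letters give the same limit, with the same centering and scaling. At least order $k^{1/3}$ letters are always necessary, and at least order $k^{2/3}$ if they are used cyclically. For a fixed number $m$ of copies and $k\to\infty$, the relative excess of the mean over $k^2/4$ tends to $1/m$ for the cyclic word. For the best words its limit lies between $cm^{-2}$ and $m^{-3/2+o(1)}$. The optimal exponents remain open.

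## 1 Introduction

Extreme value processes admit a calculus in which sums are replaced by minima and products by sums. In [GMS] the role of Brownian motion is played by a random lower semi-continuous function $W$. Its minima over disjoint sets are independent and exponential, with rates equal to the volumes of the sets. The integral of a function $g$ against $W$ is
$$\min_{0<y\le x}\,\bigl(g(y)+W(y)\bigr).$$
This is a function of $x$, so it can be integrated again, against the same process or an independent copy. The resulting objects are the extremal counterparts of the iterated integrals of a multidimensional Brownian motion.

To interpret them, place the servers of [GMS] along a one-way line and divide them into independent pools. A job has $k$ steps, each of which must be performed downstream from the previous one. A schedule, fixed in advance, assigns a pool to each step. A server has the same response time whichever step it performs. The iterated integral is then the least possible total response time. It is best to give every step its own pool. How many pools are needed to do equally well, and should one simply cycle through them?

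Our first contribution is to show that $k^{4/9+o(1)}$ pools suffice, even at the scale of the fluctuations. The second is a polynomial lower bound on the cost of reusing pools, valid for every schedule. The third is the exact asymptotic cost of cycling, which shows that it is not optimal when the number of pools is large.

Subsection 1.1 contains the statements. Subsections 1.2 and 1.3 discuss earlier work and extensions, and Subsection 1.4 gives an outline.

### 1.1 Main results

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of unit intensity on $(0,\infty)^2$. We call the coordinates of a point its *location* and *height*. Put $W_a(x)=t$ if $(x,t)\in\Pi_a$, and $W_a(x)=+\infty$ otherwise. On bounded intervals these are independent copies of the process $W_\lambda$ of [GMS, Section 2.2], with $\lambda\equiv1$.

**Definition 1.1.** For a word $w=w_1\dots w_k$ with letters in $\mathbb N$, let
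$$I_w(s,x)=\min_{s<x_1<\dots<x_k\le x}\ \sum_{j=1}^kW_{w_j}(x_j),\qquad I_w(x)=I_w(0,x),\qquad I_w=I_w(1),$$
and
$$Z_w=2k^{-4/3}\left(I_w-\frac{k^2}{4}\right).$$
We write $[k]$ for the word $12\dots k$. The *round-robin word* $\mathrm{rr}(m,k)$ consists of the first $k$ letters of $12\dots m\,12\dots m\dots$

For a constant word, $I_w$ is the sum of the first $k$ mins of $W$, with mean $k(k+1)/2$. For distinct letters, $Z_{[k]}$ converges in law to
$$\zeta:=-2^{-1/3}\chi,$$
where $\chi$ has the GUE Tracy–Widom distribution. This follows from known results (Proposition 2.1).

**Theorem 1.2.**

1. There are words $w^k$ of length $k\ge3$, with at most $2k^{4/9}(\log k)^{45}$ distinct letters, such that $Z_{w^k}\to\zeta$ in law and $\mathbb EZ_{w^k}\to\mathbb E\zeta$.
2. Let $w^k$ be any words of length $k$, with $m_k$ distinct letters, such that $(Z_{w^k})$ is tight. Then $\liminf m_k/k^{1/3}>0$. If the $w^k$ are round-robin words, then $\liminf m_k/k^{2/3}>0$.

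Our second result concerns a fixed alphabet.

**Theorem 1.3.** The limit
$$\gamma_m=\lim_{k\to\infty}k^{-2}\min_{w\in\{1,\dots,m\}^k}\mathbb EI_w$$
exists. There are absolute constants $c,C>0$ such that, for $m\ge2$,
$$c\,m^{-2}\le4\gamma_m-1\le C\,m^{-3/2}(\log m)^{68}.$$
On the other hand, for every $m\ge 1$,
$$\lim_{k\to\infty}4k^{-2}\,\mathbb EI_{\mathrm{rr}(m,k)}=1+\frac1m .$$
In particular, round robin is not asymptotically optimal when $m$ is sufficiently large.

**Remark 1.4.** Reusing a noise is costly only when two nearly optimal routes need the same server at different steps. If those steps are $\ell$ or more apart, the routes are well separated, and such a near tie has probability at most about $\ell^{-1/2}$. Each near tie involves few letters. So among $\ell$ letters that have not been used in the last $\ell$ steps, one costs at most about $\ell^{-3/2}$. Setting $k\ell^{-3/2}=k^{1/3}$ gives the exponent $4/9$. We have not optimized the powers of the logarithms.

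### 1.2 Related work

Extremal integrals go back to de Haan [dH]. Bai and Chen [BC] study multiple integrals of fixed order against one Fréchet sup-measure. Diehl, Ebrahimi-Fard and Tapia [DET] introduced min-plus iterated sums of deterministic time series, indexed by words.

The case of distinct letters is not new. It is a form of Hammersley's process [AD], whose fluctuations were found by Baik, Deift and Johansson [BDJ]. Its lattice version is a first-passage problem distributed as a smallest Laguerre eigenvalue [DMO, OO].

The closest work on reused randomness concerns periodic environments. For periodic last-passage percolation of size $k$, Baik and Liu obtain Tracy–Widom limits when the period is much larger than $k^{2/3}$ [BL2], and different limits at that scale [BL1]; see also [ACS]. The reason for the first result is that an optimal path stays in a strip of width $k^{2/3}$, where it sees no repetition. Theorem 1.2 goes polynomially below this scale by abandoning periodicity. We know of no exact formula for the words it produces.

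Bukh and Cox [BuC] compute longest common subsequences of a periodic word and a random word using particles on a ring. Our round-robin computation is in the same spirit. Other borrowed ideas are credited where they are used.

### 1.3 Applications and extensions

**Non-constant rates.** Suppose that all pools are copies of $W_\lambda$ on a compact interval, with the same continuous $\lambda>0$. The change of variables $x\mapsto\int^x\lambda$ shows that the iterated integral has the law of $I_w/\int\lambda$. Both theorems therefore hold after this rescaling.

**The optimal exponents.** We expect $4/9$ and $3/2$ to be optimal, but we do not prove this. Our results place the two exponents in $[1/3,4/9]$ and $[3/2,2]$.

### 1.4 Outline

Section 2 collects properties of iterated integrals. Section 3 proves the main results, apart from the round-robin computation, which is the example in Section 4.

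## 2 Preliminaries

### 2.1 Scaling, and words with distinct letters

Let $J_w=\min_{x>0}(I_w(x)+x)$. The maps $(x,t)\mapsto(x/\mu,\mu t)$ preserve the law of each $\Pi_a$, so
$$I_w(s,x)\overset d=\frac{I_w}{x-s},\qquad \min_{x>0}\bigl(I_w(x)+\mu^2x\bigr)\overset d=\mu J_w. \tag{1}$$
Define the *loss* of a word of length $k$ by $\nu(w)=2\sqrt{\mathbb EI_w}-k$. Then
$$k+\nu(w)=\min_{x>0}\bigl(\mathbb EI_w(x)+x\bigr),\qquad \mathbb EZ_w=k^{-1/3}\nu(w)+\tfrac12k^{-4/3}\nu(w)^2, \tag{2}$$
and the minimum is attained at $x=\sqrt{\mathbb EI_w}$.

Since $I_{ww'}(x+x')\le I_w(x)+I_{w'}(x,x+x')$, we have $\nu(ww')\le\nu(w)+\nu(w')$. A single letter has loss $1$, so $\sqrt{\mathbb EI_w}\le k$. By Fekete's lemma $\gamma_m$ exists, and
$$2\sqrt{\gamma_m}-1=\inf_k\ \min_{w\in\{1,\dots,m\}^k}\frac{\nu(w)}k. \tag{3}$$

Let $L(y)$ be the length of the longest increasing chain of a unit Poisson process in $[0,1]\times[0,y]$. The theorem of [BDJ] states that $y^{-1/6}(L(y)-2\sqrt y)\to\chi$ in law as $y\to\infty$.

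**Proposition 2.1.** We have $\mathbb P(I_{[k]}\le y)=\mathbb P(L(y)\ge k)$, and $Z_{[k]}\to\zeta$ in law.

*Proof.* Let $u_0=0$ and $u_j(x)=I_{[j]}(x)$. At a point $(x,t)\in\Pi_j$, the value $u_j$ becomes $\min(u_j,u_{j-1}+t)$. Thus $u_j$ jumps into $dz\subset(u_{j-1},u_j)$ at rate $dz$.

Now take a single Poisson process, and let $\tilde u_j(x)$ be the least final height of an increasing $j$-chain located in $(0,x]$. This process has the same jump rates. After truncation at any finite height, both processes have bounded rates and the same initial state. They therefore have the same law. For the limit, take $2\sqrt y=k+zk^{1/3}$ in [BDJ]. ∎

### 2.2 Comparison and log-concavity

Let $X\le\infty$, and let $f\ge0$ be nondecreasing and right-continuous on $(0,X]$. We regard $f$ as a terminal cost and set
$$\langle w,f\rangle=\inf_{0<x\le X}\bigl(I_w(x)+f(x)\bigr).$$
Part (a) below uses the splitting argument of McDiarmid [McD].

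**Lemma 2.2.** Let $f$ be deterministic.

(a) If $w$ has length $k$, then $\langle w,f\rangle$ stochastically dominates $\langle[k],f\rangle$.

(b) The function $y\mapsto\mathbb P(\langle w,f\rangle\ge y)$ is log-concave. Consequently, in any tight family of increasing affine images of such variables, the positive parts are uniformly integrable.

*Proof.* Suppose that $X<\infty$, and divide $(0,X]$ into $2^N$ intervals of length $h$. Let $\xi_{a,i}$ be the minimum of $W_a$ on the $i$-th interval. These variables are i.i.d. exponentials, and
$$F_N=\min_{i_1<\dots<i_k}\Bigl(\sum_j\xi_{w_j,i_j}+f(i_kh)\Bigr)$$
decreases to $\langle w,f\rangle$. Hence $\mathbb P(F_N\ge y)\to\mathbb P(\langle w,f\rangle\ge y)$ for every $y$. The case $X=\infty$ is a further decreasing limit, so it suffices to consider $F_N$.

(a) Fix $i$ and condition on the other intervals. Each sum uses interval $i$ at most once. So $\{F_N\ge y\}$ is either empty or of the form $\bigcap_j\{\xi_{w_j,i}\ge y_j\}$. Its probability cannot increase when these $k$ variables are replaced by independent copies. Making this replacement for each $i$ in turn changes $w$ into $[k]$.

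(b) $F_N$ is concave in $\xi$, so $\{(\xi,y):F_N\ge y\}$ is convex. The density of $\xi$ is log-concave, and marginals of log-concave functions are log-concave [P]. This proves the first claim.

If $\mathbb P(Y\ge-A)\ge\frac12$ and $\mathbb P(Y\ge A)\le\frac14$, log-concavity gives $\mathbb P(Y\ge A+2As)\le2^{-s}$ for $s\ge0$. This proves the second. ∎

### 2.3 Stationary terminal costs

We say that $V$ is $\mathrm{CP}(b)$ if $V-V(0)$ is a compound Poisson process with Lévy measure $e^{-bt}dt$ on $(0,\infty)$. A $\mathrm{CP}(1)$ process has mean $1$ and variance $2$ per unit length. The next lemma is a version of the Burke property of Hammersley's process; compare [CG].

**Lemma 2.3.** Let $V$ be $\mathrm{CP}(b)$ on $[0,X]$, and let $\xi$ be exponential with rate $b$. Assume that $V,\xi,W$ are independent. Then
$$V'(x)=\min\Bigl\{V(X)+\xi,\ \min_{x<y\le X}\bigl(W(y)+V(y)\bigr)\Bigr\}$$
is $\mathrm{CP}(b)$, and each $V'(x)-V(x)$ is exponential with rate $b$. The same holds on $[0,\infty)$, with the first term omitted.

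*Proof.* As $x$ decreases from $X$, the gap $V'-V$ is a Markov process started at $\xi$. It jumps from $s$ to $s'>s$ at rate $e^{-b(s'-s)}ds'$, and these are the jumps of $V$. It jumps from $s$ to $s'\in(0,s)$ at rate $ds'$, and these are the jumps of $V'$.

Detailed balance holds for the density $be^{-bs}$, so the gap is stationary and reversible. Its downward jumps therefore have the law of its upward jumps, reversed in time. Finally, as $X\to\infty$, the function $V'$ eventually agrees on each compact set with its half-line version. ∎

By iteration, if $V$ is an independent $\mathrm{CP}(1)$ process on $[0,\infty)$ with $V(0)=0$, then
$$\mathbb E\langle[k],V\rangle=k. \tag{4}$$

The next proof uses a change of measure due to Rains [R] and Emrah, Janjigian and Seppäläinen [EJS].

**Lemma 2.4.** For every word $w$ of length $k$ and every $\theta>0$,
$$\mathbb E\,e^{-\theta(J_w-k)}\le e^{k\theta^3/24}.$$
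In particular $\mathbb EJ_w\ge k$ and $\nu(w)\ge0$.

*Proof.* By Lemma 2.2(a) we may take $w=[k]$. Choose $b>1$ with $b-1/b=\theta$, and let $V$ be an independent $\mathrm{CP}(b)$ process on $[0,X]$. Then $\mathbb Ee^{\theta(V(X)-V(x))}=e^{\theta(X-x)}$.

Apply the map of Lemma 2.3 with $W_k,\dots,W_1$ in turn, but give the variables $\xi_k,\dots,\xi_1$ rate $1/b$. Call the result $\tilde V$, and let
$$S=\tilde V(0)-V(X)=\sum_j\xi_j-\bigl(\tilde V(X)-\tilde V(0)\bigr).$$
The density $b^{2k}e^{-\theta\sum\xi_j}$ changes the rate of the $\xi_j$ to $b$, and so makes $\tilde V$ a $\mathrm{CP}(b)$ process. Hence $\mathbb Ee^{-\theta S}=b^{-2k}e^{\theta X}$.

Let $x^*$ minimize $I_w(x)+x$ on $(0,X]$. It is independent of $V$, and $S\le I_w(x^*)-(V(X)-V(x^*))$. Integrating over $V$ gives
$$\mathbb Ee^{-\theta(I_w(x^*)+x^*)}\le b^{-2k}.$$
Let $X\to\infty$, and use $2\log b=2\operatorname{arsinh}(\theta/2)\ge\theta-\theta^3/24$. The last assertions follow from Jensen's inequality as $\theta\to0$, together with (2). ∎

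The following lemma says that near ties at a large distance are rare, whatever deterministic function is added to $V$.

**Lemma 2.5.** Let $V$ be $\mathrm{CP}(1)$ with $V(0)=0$. Let $c_i\in[0,\infty]$, $i\ge1$, be deterministic and not all infinite. For $h\ge1$ put
$$g(i)=c_i+V(2i+1),\qquad M=\min g,\qquad N=\{i:g(i)\le M+h\}.$$
Let $d\ge K\ge1$ be integers such that $q:=12h\sqrt{K/d}\le\frac12$. Then, for integers $p,A\ge1$,
$$\mathbb P\bigl(M\le A,\ N\text{ contains }p+1\text{ points at mutual distance}\ge d\bigr)\le2q^p+8Ae^{-K/4}.$$

*Proof.* **Step 1.** Let $\Gamma$ be a sum of $\kappa\ge d$ independent unit exponentials, with density $\varphi$. Put $z^*=\kappa+\sqrt{K\kappa}$. Chernoff's bound gives $\mathbb P(\Gamma>z^*)\le e^{-K/4}$.

On $(0,z^*+\sqrt\kappa]$ we have $(\log\varphi)'\ge-3\sqrt{K/\kappa}$. Integrating $\varphi$ over $[z,z+\sqrt\kappa]$ shows that $\varphi(z)\le6\sqrt{K/\kappa}\,\mathbb P(\Gamma\ge z)$ for $z\le z^*$. Hence, for every $z_0$,
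$$\mathbb P(z_0\le\Gamma<z_0+2h)\le q\,\mathbb P(\Gamma\ge z_0)+e^{-K/4}. \tag{5}$$

**Step 2.** Fix $y$. Let $\tau_0$ be the first $i$ with $g(i)<y+2h$, and let $\tau_{p+1}$ be the first such $i\ge\tau_p+d$. Put $E_p(y)=\{M\ge y,\ \tau_p<\infty\}$.

On $\{\tau_p=i\}$, consider the jumps of $V$ in $(2i+1,2i+2d+1]$. Condition on their number $\kappa$, their locations and their relative sizes, and on all other jumps. Their total is then distributed as $\Gamma$. Every $g(i')$ is nondecreasing in $\Gamma$, and $\min_{i'\ge i+d}g(i')$ equals $\Gamma$ plus a constant.

It follows that either $E_{p+1}(y)$ is conditionally empty, or for some $z_0$
$$E_p(y)=\{\Gamma\ge z_0\},\qquad E_{p+1}(y)\subset\{z_0\le\Gamma<z_0+2h\}.$$
Since $\mathbb P(\kappa<d)\le e^{-d/4}$, inequality (5) gives $\mathbb P(E_{p+1}(y))\le q\,\mathbb P(E_p(y))+2e^{-K/4}$. Therefore
$$\mathbb P(E_p(y))\le q^p\,\mathbb P(y\le M<y+2h)+4e^{-K/4}.$$
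The event in the lemma is contained in the union of the $E_p(y)$ over $y\in h\mathbb Z\cap[0,A]$. Summing over these $y$ finishes the proof. ∎

## 3 Proof of the main results

In this section $V$ is a $\mathrm{CP}(1)$ process on $[0,\infty)$ with $V(0)=0$, independent of everything else.

### 3.1 Construction of the words

**Proposition 3.1.** For all large $n$ there is a word $v^n$ of length $n$, with at most $n^{4/9}(\log n)^{45}$ distinct letters, such that
$$\mathbb E\langle v^n,V\rangle\le n+o(n^{1/3}).$$

*Proof.* Set
$$K=\lceil\log^2n\rceil,\qquad H=K^3,\qquad \ell=\lceil n^{4/9}K^{21}\rceil,\qquad R=\lfloor n/K\rfloor .$$
Take $2\ell$ disjoint *groups*, each an ordered list of $K$ distinct letters. Let $\omega_a$ denote the $K$ Poisson processes of group $a$, and let $\omega=(\omega_a)$. We will choose groups $a_1,\dots,a_R$ one at a time, deterministically.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in these choices. An event is *typical* if its complement has negligible probability.

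**Step 1: a modified problem.** We first modify the minimization so that a local change of the noise has a bounded effect. A *segment* of group $a$ is one of the following.

* A *real segment* consists of points $(x_i,t_i)$, $1\le i\le K$, from the successive processes of the group, with $x_1<\dots<x_K$. Its span is $[x_1,x_K]$ and its cost is $\sum t_i$. We require $3\le x_K-x_1\le H$ and $\sum t_i\le H$.
* A *default segment* has span $[2i,2i+1]$, for an integer $i\ge1$, and cost $H$. It is always available.

The span of every segment contains a default span.

A *route* for $a_1,\dots,a_r$ is a sequence of segments of these groups, whose spans are disjoint and ordered from left to right. Its cost is the sum of their costs, and its end is the right end of the last span. The empty route has cost $0$ and end $0$. Put
$$\Phi_r=\mathbb E\min_{\text{routes}}\bigl(\text{cost}+V(\text{end})\bigr),\qquad \Phi_0=0 .$$

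Using only default segments bounds this minimum by $RH+V(2R+1)$. This bound has a polynomially bounded second moment and is typically below $n^{3/2}$. Also $V(n^2)\ge n^2/2$ typically. Thus optimal routes typically end before $n^2$, and atypical events contribute negligibly to the expectation.

Suppose that $a_1,\dots,a_r$ have been chosen, with $r<R$. Let $U_\omega(s)$ be the least cost of a route ending strictly before $s$. For a configuration $\eta$ of one group, define
$$F(\omega,\eta)=\min_\sigma\bigl(U_\omega(\sigma^-)+\mathrm{cost}(\sigma)+V(\sigma^+)\bigr),$$
where $\sigma$ ranges over the segments of $\eta$ and $[\sigma^-,\sigma^+]$ is the span of $\sigma$. Let $\omega'$ be an independent copy of $\omega$. Choosing $a_{r+1}=a$ gives
$$\Phi_{r+1}=\mathbb EF(\omega,\omega_a')+e_a,\qquad e_a:=\mathbb EF(\omega,\omega_a)-\mathbb EF(\omega,\omega'_a). \tag{6}$$

**Step 2: a fresh group costs at most $K$, up to a negligible error.** Apply the half-line version of Lemma 2.3 with the processes of $\omega_a'$, from last to first. This gives the $\mathrm{CP}(1)$ process
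$$V'(x)=\min_{x<x_1<\dots<x_K}\Bigl(\sum t_i+V(x_K)\Bigr).$$
It is independent of $\omega$, and $\mathbb EV'(0)=K$. Hence
$$\mathbb E\min_{\text{routes}}\bigl(\text{cost}+V'(\text{end})\bigr)=\Phi_r+K.$$
We claim that typically, for every $x\le n^2$, the tuple minimizing $V'(x)$ is a real segment.

At an integer $i$, the difference $V'(i)-V(i)$ is a sum of $K$ unit exponentials. Typically all of them are below $K^{3/4}$, and $V(i)-V(i-1)\le K$, for every $i\le n^2$. By monotonicity, the minimizing tuple then satisfies
$$\sum t_i+V(x_K)-V(x)\le2K^{7/4}.$$
Its cost is therefore at most $H$. Its span has length at most $H$, because typically $V$ grows by at least $H/2$ on every interval of length $H$ starting in $[0,n^2]$.

Finally, the expected number of tuples of cost at most $2K^{7/4}$ in a given interval of length $4$ is
$$\frac{(8K^{7/4})^K}{(K!)^2}\le(8e^2K^{-1/4})^K,$$
which is negligible. A union bound over the intervals $[i,i+4]$, $i\le2n^2$, shows that typically the span has length at least $3$. This proves the claim.

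Appending this segment to the route that is optimal for $V'$, we obtain
$$\mathbb EF(\omega,\omega'_a)\le\Phi_r+K+\text{negligible}. \tag{7}$$

**Step 3: the cost of reuse.** Let $\mathcal A$ be the set of groups that do not occur among the last $\ell$ entries of $a_1,\dots,a_r$. Then $|\mathcal A|\ge\ell$. Put
$$g_\omega(i)=U_\omega(2i)+V(2i+1),\qquad M_\omega=\min_{i\ge1} g_\omega(i),\qquad N=\{i:g_\omega(i)\le M_\omega+5H\}.$$
If the span of $\sigma$ contains $[2i,2i+1]$, then $U_\omega(\sigma^-)+V(\sigma^+)\ge g_\omega(i)$. Hence, for every $\eta$,
$$M_\omega\le F(\omega,\eta)\le M_\omega+H, \tag{8}$$
and a default span $[2i,2i+1]$ inside an optimal $\sigma$ satisfies $g_\omega(i)\le M_\omega+H$.

A *cell* $z=(a,j)$, with $j\ge0$ an integer, consists of the points of group $a$ located in $(j,j+1]$. Let $\omega^z$ be $\omega$ with this cell taken from $\omega'$. At most two real segments of a route meet $(j,j+1]$, and each can be replaced by a default segment. So $U_\omega$ and $U_{\omega^z}$ differ by at most $2H$. Consequently
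$$\text{if }\sigma\text{ is optimal for }F(\omega,\eta)\text{ or }F(\omega^z,\eta)\text{, and its span contains }[2i,2i+1]\text{, then }i\in N. \tag{9}$$

We now exchange one cell at a time, as in the covariance identity of [Ch1]. Fix $a\in\mathcal A$. Let $\eta^j$ agree with $\omega_a$ on $(0,j]$ and with $\omega_a'$ on $(j,\infty)$. Since $V\to\infty$, we have $F(\omega,\eta^j)=F(\omega,\omega_a)$ for all large $j$. By (8) and bounded convergence,
$$e_a=\sum_{j\ge0}\mathbb E\bigl[F(\omega,\eta^{j+1})-F(\omega,\eta^j)\bigr].$$
Swapping the cell $z=(a,j)$ between $\omega$ and $\omega'$ preserves their joint law. It exchanges $\omega$ with $\omega^z$, and $\eta^j$ with $\eta^{j+1}$. The $j$-th term is therefore $\frac12\mathbb ED_z$, where
$$D_z=F(\omega,\eta^{j+1})-F(\omega,\eta^j)-F(\omega^z,\eta^{j+1})+F(\omega^z,\eta^j).$$
The variable $D_z$ is invariant under the swap, and $|D_z|\le2H$ by (8).

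Call $z=(a,j)$ *active* if $a\in\mathcal A$ and both of the following hold.

(i) There is $i\in N$ with $|j-2i|\le H+1$.

(ii) There are $i'\in N$ and $s\in[2i'-H,2i']$, with $U_\omega(s)<\infty$, such that every optimal route for $U_\omega(s)$ has a real segment of group $a$ meeting $(j,j+1]$.

These conditions depend only on $\omega$ and $V$. We claim that
$$\mathbb P(D_z\neq0)\le2\,\mathbb P(z\text{ is active}).$$

Suppose that $D_z\ne0$. Then $F(\tilde\omega,\eta^j)\ne F(\tilde\omega,\eta^{j+1})$ for some $\tilde\omega\in\{\omega,\omega^z\}$. An optimal segment for the smaller value must meet $(j,j+1]$. By (9), condition (i) holds.

Also $F(\omega,\eta)\ne F(\omega^z,\eta)$ for some $\eta\in\{\eta^j,\eta^{j+1}\}$. By the swap symmetry, at the cost of a factor $2$ in probability, we may assume that $F(\omega,\eta)<F(\omega^z,\eta)$. If $\sigma$ is optimal for the left side, then $U_\omega(\sigma^-)<U_{\omega^z}(\sigma^-)$. No optimal route for $U_\omega(\sigma^-)$ can then be available in $\omega^z$. By (9), condition (ii) holds with $s=\sigma^-$.

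This proves the claim. Writing $Q$ for the number of active cells, we conclude that
$$\sum_{a\in\mathcal A}e_a\le2H\,\mathbb EQ. \tag{10}$$

**Step 4: counting active cells.** The segment in (ii) is followed by at least $\ell$ others, each with a span of length at least $1$. Thus $2i'\ge j+\ell$. Together with (i), this shows that $Q=0$ unless $\operatorname{diam}N\ge\ell/3$.

Typically $M_\omega\le n^{3/2}$ and $N\subset[1,n^2]$. Apply Lemma 2.5 conditionally on $\omega$, with $h=5H$ and $A=n^2$. Taking $p=1$ and $d=\lfloor\ell/3\rfloor$ gives
$$\mathbb P(\operatorname{diam}N\ge\ell/3)\le CH\sqrt{K/\ell}.$$
Taking $p=K$ and $d=14400H^2K$ shows that typically $|N|\le14400H^2K^2$.

The set of routes ending before $s$ changes only when $s$ crosses a possible end. Such an end is an odd integer, or the location of a point of height at most $H$ in the last process of group $a_r$. So typically this set takes at most $3H^2$ values on each interval $[2i'-H,2i']$ with $i'\le n^2$. Fix one optimal route for each nonempty value.

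There are at most $(2H+3)|N|$ choices of $j$ in (i), and at most $3H^2|N|$ fixed routes to consider in (ii). Given $j$ and the route, at most two groups are possible. Hence, typically,
$$Q\le20H^3|N|^2\le CH^7K^4.$$

On the remaining event we use $Q\le2\ell(2H+3)|N|$. Every $i\in N$ satisfies $V(2i+1)\le(R+5)H+V(2R+1)$, so $\mathbb E|N|^2$ is polynomially bounded. That event therefore contributes negligibly to $\mathbb EQ$. By (10),
$$\sum_{a\in\mathcal A}e_a\le CH^9K^{9/2}\ell^{-1/2}=CK^{63/2}\ell^{-1/2}.$$

Choose $a_{r+1}\in\mathcal A$ to minimize $e_a$. For large $n$, (6) and (7) give
$$\Phi_{r+1}\le\Phi_r+K+K^{32}\ell^{-3/2}.$$
Summing over $r$ yields
$$\Phi_R\le RK+n^{1/3}K^{-1/2}.$$

**Step 5: removing the default segments.** Let $v$ be the concatenation of the groups $a_1,\dots,a_R$. The minimum of one process on an interval of length $1/K$ exceeds $K^2$ with probability $e^{-K}$. So typically every default span in $[0,n^2]$ contains, for every group, an increasing $K$-tuple of cost at most $H$.

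On this event, any route ending before $n^2$ gives an admissible choice of points for $v$, with no greater cost and no later end. Moreover,
$$\langle v,V\rangle\le\sum_j\min_{(j-1,j]}W_{v_j}+V(n),$$
which has a polynomially bounded second moment. Hence $\mathbb E\langle v,V\rangle\le\Phi_R+\text{negligible}$.

Obtain $v^n$ by appending $n-RK$ distinct new letters to $v$. By Lemma 2.3 this adds exactly $n-RK$ to the expectation. The number of letters is at most $(2\ell+1)K=O(n^{4/9}\log^{44}n)$. ∎

### 3.2 Removing the terminal cost

Proposition 3.1 leaves the endpoint free. We localize it by conditioning $V$ to have a narrow well. For $x=n/2+zn^{2/3}>0$, put
$$\hat u_n(z)=n^{-1/3}\bigl(I_{v^n}(x)+x-n\bigr).$$

**Lemma 3.2.** Fix $\varepsilon>0$, and let $Y_n=\min_{|z|\le\varepsilon}\hat u_n(z)$. Then $0\le\limsup\mathbb EY_n\le\mathbb E\zeta$.

*Proof.* The first inequality follows from Lemma 2.4.

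**Step 1.** Let $T_n=\inf_z(\hat u_n(z)-|z|)$. With $\mu^2=1\pm n^{-1/3}$, we have
$$\hat u_n(z)\pm z=n^{-1/3}\bigl(I_{v^n}(x)+\mu^2x-\mu n\bigr)+O(1),$$
uniformly in $z$. By (1) and Lemma 2.4 with $\theta=n^{-1/3}$, the negative parts of the $T_n$ are tight. Note that $Y_n\ge T_n$.

**Step 2.** Put $\hat V_n(z)=n^{-1/3}\bigl(V(x)-V(n/2)-(x-n/2)\bigr)$. For $A,\delta>0$, let $B_n$ be the event that
$$\hat V_n(z)>-\delta\quad\text{for }|z|\le\varepsilon,\qquad \hat V_n(z)>A-|z|\quad\text{for }|z|\ge\varepsilon.$$
By Donsker's theorem, $\hat V_n$ converges on compact sets to a two-sided Brownian motion of variance $2$. That process satisfies these inequalities with positive probability. Kolmogorov's inequality on dyadic intervals gives
$$\mathbb P\bigl(|\hat V_n(z)|\ge|z|/2\text{ for some }|z|\ge D\bigr)\le C/D,$$
uniformly in $n$. Hence $\liminf\mathbb P(B_n)>0$.

**Step 3.** Let
$$G_n=\inf_z(\hat u_n+\hat V_n)=n^{-1/3}\bigl(\langle v^n,V\rangle-V(n/2)-n/2\bigr),$$
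and define $G_n^0$ in the same way from the word $[n]$. By Lemma 2.2(a), the difference $\mathbb P(G_n>y\mid V)-\mathbb P(G_n^0>y\mid V)$ is nonnegative. By Proposition 3.1 and (4), its integral over $y$ has expectation $o(1)$. Restricting to $B_n$ and integrating over $[y,y+\delta]$ gives
$$\mathbb P(G_n>y+\delta\mid B_n)\le\mathbb P(G_n^0>y\mid B_n)+o(1).$$
Evaluation at $z=0$ bounds $G_n^0$ by a variable that is independent of $V$ and distributed as $Z_{[n]}$. So the right side is at most $\mathbb P(\zeta>y)+o(1)$.

On $B_n$ we have $G_n\ge\min(Y_n-\delta,A+T_n)$. Since $(Y_n,T_n)$ is independent of $B_n$,
$$\mathbb P(Y_n>y+2\delta)\le\mathbb P(\zeta>y)+\mathbb P(T_n\le y+\delta-A)+o(1).$$
Let $n\to\infty$, then $A\to\infty$, then $\delta\to0$. It follows that $(Y_n)$ is tight and that every limit in law is stochastically dominated by $\zeta$.

Finally, let $x_\pm=n/2\pm\varepsilon n^{2/3}$. Then $n+n^{1/3}Y_n=\langle v^n,f\rangle$, where $f(x)=\max(x,x_-)$ on $(0,x_+]$. By Lemma 2.2(b), the $Y_n^+$ are uniformly integrable. Fatou's lemma for $Y_n^-$ completes the proof. ∎

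### 3.3 A lower bound for every word

A word with few letters depends on little randomness, so lowering all its heights costs little entropy. Perturbations of this kind are used in [Ch2] to bound fluctuations from below. Here we compare one with Lemma 2.4.

**Proposition 3.3.** Every word $w$ of length $k$ with at most $m$ distinct letters satisfies $\nu(w)\ge10^{-10}k/m^2$.

*Proof.* Let $X=\sqrt{\mathbb EI_w}\le k$ and $F=I_w(X)+X$. Then $F\ge J_w$, and $\mathbb EF=k+\nu(w)$ by (2). Let $t_1,\dots,t_k$ be the heights of the minimizing points for $I_w(X)$.

Put $r=\lceil k/2\rceil$. Consider the ways of choosing $r$ positions of $w$, together with corresponding points of height at most $1/50$ at increasing locations in $(0,X]$. Their expected number is
$$\binom kr\frac{(X/50)^r}{r!}\le\Bigl(\frac{8e}{50}\Bigr)^r\le\frac12 .$$
So with probability at least $\frac12$, at least $k/2$ of the $t_j$ exceed $1/50$. Hence $\mathbb E\sum_j\min(t_j,1)\ge k/200$.

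For $0<\delta\le\frac12$, let $\mathbb Q$ be the law of the $m$ processes on $(0,X]$ after each height $t$ is replaced by $t-\delta\min(t,1)$. Keeping the same minimizing points shows that
$$\mathbb E_{\mathbb Q}F\le k+\nu(w)-\delta k/200 .$$
Under $\mathbb Q$ the processes are Poisson, with intensity $1/(1-\delta)$ below height $1-\delta$ and intensity $1$ above it. The relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is therefore
$$\mathrm{Ent}=mX\bigl(-\log(1-\delta)-\delta\bigr)\le mk\delta^2.$$
Apply the inequality $\mathbb E_{\mathbb Q}\phi\le\mathrm{Ent}+\log\mathbb Ee^\phi$ to $\phi=-\theta(F-k)$. By Lemma 2.4,
$$\frac{\nu(w)}k\ge\frac\delta{200}-\frac{m\delta^2}\theta-\frac{\theta^2}{24}.$$
Now take $\theta=400m\delta$ and $\delta=10^{-7}m^{-2}$. ∎

### 3.4 Proof of Theorem 1.2

**Part 1.** Let $\nu_k$ be the least loss among words of length $k$ with at most $m(k)=2k^{4/9}(\log k)^{45}$ distinct letters, and let $w^k$ attain it.

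Fix $0<\varepsilon\le1/8$. For large $k$, put $k'=\lfloor\varepsilon k\rfloor$ and $n=k-k'$. Let $w=v^nw'$, where $w'$ is a copy of $w^{k'}$ on an alphabet disjoint from that of $v^n$. The word $w$ has at most $m(k)/2+m(k')\le m(k)$ letters.

Let $\rho=k'+\nu_{k'}\ge k'$ and $X=(n+\rho)/2$. Let $x^*=n/2+s$ be a location at which $Y_n$ is attained, chosen as a function of the processes of $v^n$. For large $k$ we have $|s|\le\varepsilon n^{2/3}\le\rho/4$. By independence and (1), the conditional mean of $I_{w'}(x^*,X)$ is
$$\frac{\rho^2}{4(\rho/2-s)}=\frac\rho2+s+\frac{s^2}{\rho/2-s}\le\frac\rho2+s+5\varepsilon k^{1/3}.$$
Also $I_{v^n}(x^*)=n/2-s+n^{1/3}Y_n$. Adding these gives
$$\mathbb EI_w(X)+X\le n+\rho+n^{1/3}\mathbb EY_n+5\varepsilon k^{1/3}.$$
By (2) and Lemma 3.2, for all large $k$,
$$\nu_k\le\nu_{\lfloor\varepsilon k\rfloor}+(\mathbb E\zeta+6\varepsilon)k^{1/3}.$$
Iteration yields
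$$\limsup k^{-1/3}\nu_k\le\frac{\mathbb E\zeta+6\varepsilon}{1-\varepsilon^{1/3}}.$$
Letting $\varepsilon\to0$ and using (2), we find
$$\nu_k=O(k^{1/3}),\qquad\limsup\mathbb EZ_{w^k}\le\mathbb E\zeta. \tag{11}$$

On the other hand,
$$k^{1/3}Z_{[k]}\overset d=I_{[k]}(k/2)-k/2\ge J_{[k]}-k.$$
By Lemma 2.4, the negative parts of the $Z_{[k]}$ are uniformly integrable. So Proposition 2.1 gives $\liminf\mathbb EZ_{[k]}\ge\mathbb E\zeta$.

By Lemma 2.2(a) there is a coupling with $Z_{w^k}\ge Z_{[k]}$. In this coupling $\mathbb E|Z_{w^k}-Z_{[k]}|\to0$, by (11). Both assertions follow.

**Part 2.** If $(Z_{w^k})$ is tight, Lemma 2.2(b) shows that $\mathbb EZ_{w^k}$ is bounded above. By (2) and Proposition 3.3,
$$\mathbb EZ_{w^k}\ge10^{-10}k^{2/3}/m_k^2.$$
For round-robin words, Proposition 4.1 below gives $\mathbb EZ_{w^k}\ge k^{2/3}/(2m_k)$. ∎

### 3.5 Proof of Theorem 1.3

The lower bound follows from (3) and Proposition 3.3.

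For the upper bound, let $m$ be large and take $k=\lfloor m^{9/4}(\log m)^{-102}\rfloor$. Then $2k^{4/9}(\log k)^{45}\le m$. By (3) and (11),
$$2\sqrt{\gamma_m}-1\le\nu_k/k\le Cm^{-3/2}(\log m)^{68}.$$
Since $\gamma_m\le1$, this gives the stated bound for all $m\ge2$ after enlarging $C$. The round-robin limit is Proposition 4.1. ∎

## 4 Computational example: the round-robin word

**Proposition 4.1.** For every $m\ge1$,
$$\lim_{k\to\infty}k^{-2}\,\mathbb EI_{\mathrm{rr}(m,k)}=\inf_kk^{-2}\,\mathbb EI_{\mathrm{rr}(m,k)}=\frac{m+1}{4m}.$$

*Proof.* **Step 1.** Any block of consecutive letters in a round-robin word is again round-robin, after relabeling. By subadditivity of $\nu$, the limit $\gamma$ exists and equals the infimum. It lies in $[\frac14,1]$, because $0\le\nu\le k$.

Fix $l$, and split $(0,1]$ into $q=\lceil k/l\rceil$ equal intervals. This bounds $I_{\mathrm{rr}(m,k)}$ by $q$ times a sum of $q$ independent copies of $I_{\mathrm{rr}(m,l)}$. The law of large numbers, followed by $l\to\infty$, gives $\mathbb E(k^{-2}I_{\mathrm{rr}(m,k)}-\gamma)^+\to0$. Since the means converge,
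$$k^{-2}I_{\mathrm{rr}(m,k)}\to\gamma\quad\text{in }L^1. \tag{12}$$

**Step 2.** Give position $j\in\mathbb Z$ the letter $j$ modulo $m$. Start from an independent nondecreasing sequence $u_j(0)$ with $u_0(0)=0$ and $u_{j+m}(0)=u_j(0)+m$. At each point $(x,t)\in\Pi_a$, replace $u_j$ by $\min(u_j,u_{j-1}+t)$, simultaneously for all $j\equiv a$. Only points of height at most $m$ have any effect.

The gaps $\Delta_j=u_j-u_{j-1}$ form a Markov process on the simplex $\Delta_1+\dots+\Delta_m=m$. For $m\ge2$, the pair $(\Delta_j,\Delta_{j+1})$ moves to $(t,\Delta_j+\Delta_{j+1}-t)$ at rate $dt$, for $0<t<\Delta_j$. With respect to Lebesgue measure, the rate out of a state is $\sum\Delta_j=m$, and the rate into it is $\sum\Delta_{j+1}=m$. So the uniform law is stationary. This is trivially true for $m=1$ as well.

Start from this law. Then $u_0$ decreases at mean rate $\frac12\mathbb E\Delta_0^2$, so
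$$\mathbb Eu_0(x)=-\frac{m}{m+1}\,x. \tag{13}$$

**Step 3.** Let $A_k(x)$ be the iterated integral on $(0,x]$ of the word in positions $-k+1,\dots,0$, with $A_0=0$. Induction over the Poisson points gives
$$u_0(x)=\min_{k\ge0}\bigl(u_{-k}(0)+A_k(x)\bigr),\qquad\text{where }|u_{-k}(0)+k|\le m.$$
By (1) and (12), $A_{\lfloor\kappa x\rfloor}(x)/x\to\gamma\kappa^2$ in $L^1$ as $x\to\infty$. Since $A_k$ is nondecreasing in $k$, the supremum of the error over $\kappa\in[0,8]$ also tends to zero in $L^1$.

Larger $k$ do not contribute. Indeed, summing over all increasing tuples gives $\mathbb Ee^{-A_k(x)}\le x^k/k!$, so
$$\mathbb E\sup_{k>8x}\bigl(k-A_k(x)\bigr)^+\le\sum_{k>8x}(e^2/8)^k\to0.$$
Therefore
$$\frac{\mathbb Eu_0(x)}x\to\min_{0\le\kappa\le8}(\gamma\kappa^2-\kappa)=-\frac1{4\gamma}.$$
Comparison with (13) gives $\gamma=(m+1)/(4m)$. ∎

For one pool this recovers the constant $1/2$ for the sum of the first $k$ mins. Alternating between two pools gives $3/8$.
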